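\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\bt}{\mathbf{t}}

\title{The optimal deformation for learning PDE solutions on varying polar regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn the Poisson equation on varying Lipschitz polar regions, Xiao, Jin and Tang rescale each region radially onto the unit ball and apply a MIONet there. We ask whether another deformation would do better, and how well the best one can do. We measure a deformation by the smallest worst-case error in $H^s$, $s\in\{0,1\}$, that a trunk of dimension $p$ can reach for sources bounded in $L^2$. Among all uniformly bi-Lipschitz deformations in dimension $d\ge2$, the optimal error has the exact order
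\[
p^{-(2-s)/d}+p^{-(3/2-s)/(d-1)}.
\]
An explicit smoothing of the radial map attains this order, and the lower bound holds even if the deformation is learned together with the trunk. The whole class of regions therefore has the same rate as a single region if and only if $d\le4-2s$. The radial map is never optimal. Its $L^2$ error has order $p^{-1}\log p$ for $d=2$ and $p^{-1/(d-1)}$ for $d\ge3$, and its $H^1$ error does not tend to zero. An appendix treats varying coefficients and boundary data.
\end{abstract}

\section{Introduction}

Neural operators replace the repeated solution of a PDE by the evaluation of one trained model. In DeepONet \cite{deeponet} and its multi-input version MIONet \cite{mionet}, a trunk net supplies $p$ functions of the space variable, and branch nets supply their coefficients. Every prediction lies in the span of the trunk. The accuracy is thus limited by how well a space of dimension $p$ can approximate all the solutions \cite{lmk}.

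When the domain varies, the solutions must first be brought into a common space. Geo-FNO \cite{geofno} and DIMON \cite{dimon} use diffeomorphisms for this purpose. Xiao, Jin and Tang \cite{xjt} admit rougher domains, namely all polar regions with a given Lipschitz bound. They rescale each ray from the centroid to unit length, and obtain a universal approximation theorem for MIONet. In a sequel \cite{xjt2} they point out that a nonsmooth deformation can reduce the regularity of the prediction. These approximation theorems are qualitative, so they do not tell a good deformation from a bad one.

Rates are known when the deformations are prescribed and more regular. Harbrecht and Schwab \cite{hs} obtain them from holomorphic dependence on the shape, for deformation fields with an absolutely convergent expansion in $C^1$; see \cite{cd,lz} for widths under holomorphic maps. The class in \cite{xjt} contains both smooth regions and regions with corners, and is not of this form. Notions of width for varying domains are developed in \cite{ye,eor}. Registration methods \cite{welper,taddei} optimize the deformation numerically, and entropy bounds for nonlinear reduced models of transport equations are given in \cite{rw}. We know of no result that determines the best rate over all deformations of such a class of domains.

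In this work we determine that rate for the polar regions of \cite{xjt}, in every dimension. We use the $L^2$ norm, in which the model of \cite{xjt} is trained and tested, and the energy norm $H^1$. Table \ref{tab:rates} shows the answer in dimensions two and three. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound that holds for every uniformly bi-Lipschitz deformation, with no assumption on how it depends on the region (Theorem \ref{thm:lower}).
\item We match this bound with an explicit deformation and an explicit trunk (Theorem \ref{thm:upper}), and realize it by a model of MIONet form (Corollary \ref{cor:mionet}).
\item We find the exact orders for the radial map, and show that it is suboptimal in both norms and all dimensions (Theorem \ref{thm:radial}).
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $L^2$, $d=2$ & $L^2$, $d=3$ & $H^1$, $d=2$ & $H^1$, $d=3$\\ \hline
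One fixed region & $p^{-1}$ & $p^{-2/3}$ & $p^{-1/2}$ & $p^{-1/3}$\\ \hline
All regions, radial map & $p^{-1}\log p$ & $p^{-1/2}$ & $1$ & $1$\\ \hline
All regions, best deformation & $p^{-1}$ & $p^{-2/3}$ & $p^{-1/2}$ & $p^{-1/4}$\\ \hline
\end{tabular}
\caption{Exact orders of the best worst-case error for a trunk of dimension $p$.}
\label{tab:rates}
\end{table}

The main new step is the lower bound. We write a long word on the boundary, using rounded reentrant corners as letters. A bi-Lipschitz map can move the letters but cannot turn one into another, and a large alphabet gives more words than there are ways to move them. The count of the movements is the chain argument of Kolmogorov and Tikhomirov \cite{kt}.

The upper bound builds on classical ideas. The smoothing is a polar version of the flattening map associated with Ne\v{c}as and with Dahlberg, Kenig and Stein (see \cite{dahlberg}). The boundary estimate is a form of the regularity of order $3/2$ on Lipschitz domains \cite{jk}, which we prove by the variational method of Savar\'e \cite{savare}. Our two $L^2$ exponents appear, with an arbitrarily small loss, in the upper bounds of Dahlke and DeVore \cite{dd} for adaptive wavelet approximation on one Lipschitz domain. The trunk distributes its functions in the spirit of boundary concentrated finite elements \cite{km}.

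Section \ref{sec:setup} formulates the question. Section \ref{sec:theory} proves the matching bounds and describes the resulting method. Section \ref{sec:radial} analyzes the radial map, and Section \ref{sec:conclusions} concludes.

\section{Problem setup}\label{sec:setup}

Fix $d\ge2$ and $L>0$. Let $B$ be the open unit ball of $\R^d$ and $S=\partial B$, and write
\[
\delta(x)=1-|x|,\qquad A_t=\{x\in B:\delta(x)<t\}.
\]
A positive function $b$ on $S$ defines the region $\Omega_b=\{r\theta:\theta\in S,\ 0\le r<b(\theta)\}$. We consider the polar regions of \cite{xjt}, normalized in position and size:
\[
U=\{\Omega_b:\ \tfrac12\le b\le2,\ b\text{ is $L$-Lipschitz},\ \Omega_b\text{ has centroid }0\}.
\]
The Lipschitz constant refers to the geodesic distance on $S$. With the metric $\norm{b-b'}_\infty$ of \cite{xjt}, the space $U$ is compact. Every even $b$ satisfies the centroid condition.

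For $\Omega\in U$ and $f\in L^2(\Omega)$, let $u_{\Omega,f}\in H^1_0(\Omega)$ solve
\begin{equation}\label{eq:poisson}
\begin{cases}-\Delta u=f&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega.\end{cases}
\end{equation}
Coefficients and boundary data are added in Appendix \ref{app:full}.

\begin{definition}
Let $K\ge1$. A \textbf{$K$-deformation} is a family $\Phi=(\Phi_\Omega)_{\Omega\in U}$ of bijections $\Phi_\Omega:\overline B\to\overline\Omega$ with $\Phi_\Omega(S)=\partial\Omega$ and
\[
K^{-1}|x-y|\le|\Phi_\Omega(x)-\Phi_\Omega(y)|\le K|x-y|.
\]
For $s\in\{0,1\}$, its \textbf{trunk error} is the Kolmogorov width
\[
E^s_p(\Phi)=\inf_{\dim V\le p}\ \sup_{\Omega\in U}\ \sup_{\norm{f}_{L^2(\Omega)}\le1}\ \inf_{w\in V}\norm{u_{\Omega,f}\circ\Phi_\Omega-w}_{H^s(B)},
\]
where $V$ runs over the linear subspaces of $H^s(B)$, and $H^0=L^2$.
\end{definition}

The bi-Lipschitz condition makes errors on $B$ and on $\Omega$ equivalent. No DeepONet or MIONet that uses $\Phi$ and has $p$ trunk outputs can have a worst-case error below $E^s_p(\Phi)$. The map $\alpha_\Omega$ of \cite{xjt} is the inverse of
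\[
\Phi^\rad_{\Omega_b}(x)=b(x/|x|)\,x.
\]
This map and its inverse have uniformly bounded gradients on $\R^d$, so $\Phi^\rad$ is a $K$-deformation for some $K=K(L)$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $L$, $K$ and the orders of the derivatives involved. We always take $p\ge2$.

The benchmark is a single region $\Omega\in U$. It lies between two fixed balls, so its Dirichlet eigenvalues satisfy $\lambda_n\asymp n^{2/d}$. Its first $p$ eigenfunctions give an error $\lesssim p^{-(2-s)/d}$. Conversely, let $\dim V\le p$. The span of the first $p+1$ eigenfunctions contains a function $u$ with $\norm{\Delta u}_{L^2}=1$ such that $u\circ\Phi_\Omega$ is orthogonal to $V$ in $H^s(B)$. Since $\norm{u}_{H^s}\ge\lambda_{p+1}^{-(2-s)/2}$, the order for one region is exactly $p^{-(2-s)/d}$. In particular,
\begin{equation}\label{eq:weyl}
E^s_p(\Phi)\gtrsim p^{-(2-s)/d}.
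\end{equation}
We will show that the best order for the whole class is
\[
\rho_s(p):=p^{-(2-s)/d}+p^{-(3/2-s)/(d-1)}.
\]

\section{Theory and method}\label{sec:theory}

\subsection{An estimate near the boundary}

Integration along rays gives
\begin{equation}\label{eq:poincare}
\norm{w}_{L^2(A_t)}\lesssim t\norm{\nabla w}_{L^2(A_t)},\qquad w\in H^1_0(B),\quad 0<t\le\tfrac12.
\end{equation}
Solutions of \eqref{eq:poisson} decay faster by half a power.

\begin{lemma}\label{lem:layer}
Let $\Phi$ be a $K$-deformation, $\Omega\in U$, $\norm{f}_{L^2(\Omega)}\le1$ and $v=u_{\Omega,f}\circ\Phi_\Omega$. Then, for all $t>0$,
\[
\norm{\nabla v}_{L^2(A_t)}\lesssim t^{1/2},\qquad \norm{v}_{L^2(A_t)}\lesssim t^{3/2}.
\]
\end{lemma}

\begin{proof}
Extend $u=u_{\Omega,f}$ by zero. Since $\norm{u}_{H^1}\lesssim1$, only small $t$ need to be considered. For $1<\lambda\le2$ put $u_\lambda(y)=u(\lambda y)$. This function lies in $H^1_0(\Omega)$, because $\Omega$ is star-shaped. The identity $u_\lambda(y)-u(y)=\int_1^\lambda y\cdot\nabla u(\mu y)\,d\mu$ gives $\norm{u_\lambda-u}_{L^2}\lesssim\lambda-1$. By the weak form of the equation,
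\begin{equation}\label{eq:dilation}
\int_\Omega|\nabla(u_\lambda-u)|^2=\int_\Omega|\nabla u_\lambda|^2-\int_\Omega|\nabla u|^2-2\int_\Omega f\,(u_\lambda-u).
\end{equation}
The first integral on the right is $\lambda^{2-d}\le1$ times the second. Since $u_\lambda$ vanishes outside $\lambda^{-1}\Omega$, we obtain
\begin{equation}\label{eq:shell}
\int_{\Omega\setminus\lambda^{-1}\Omega}|\nabla u|^2\lesssim\lambda-1.
\end{equation}
The points of $\Phi_\Omega(A_t)$ are within $Kt$ of $\partial\Omega$. The function $|y|/b(y/|y|)$ is uniformly Lipschitz and equals $1$ on $\partial\Omega$. Hence $\Phi_\Omega(A_t)\subset\Omega\setminus\lambda^{-1}\Omega$ for some $\lambda$ with $\lambda-1\asymp t$. This proves the first bound, and \eqref{eq:poincare} gives the second.
\end{proof}

\subsection{A lower bound for all deformations}

We first construct the regions used in the proof. Write $x=(x',x_d)$. Fix $a\in(\frac12,1)$ close to $1$ and $\ell\in(0,1)$ small, so that
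\[
\vartheta:=\arccos a+\arctan\ell\le\arctan L.
\]
The region $\Omega_*=B\cap\{|x_d|<a\}$ has two flat faces, on which we will place small craters.

Let $\gamma_0(y')=\ell\,(\min\{|y'|,\frac12-|y'|\})_+$ on $\R^{d-1}$. For $0<t<\frac14$, mollify $(\gamma_0-t/2)_+$ at a sufficiently small scale. This gives a smooth $\ell$-Lipschitz function $\gamma_t$, supported in $|y'|<\frac12$, with
\begin{equation}\label{eq:profile}
0\le\gamma_t\le1,\qquad\gamma_t(0)=0,\qquad\gamma_t(y')\ge\ell|y'|-t\quad\text{for }|y'|\le\tfrac14.
\end{equation}
Fix a small closed cube in $\R^{d-1}$, centered at $0$ and contained in $\{|x'|<\sqrt{1-a^2}\}$. For small $h>0$, let $\xi'_1,\dots,\xi'_N$ be the points of $8h\mathbb Z^{d-1}$ in this cube, so that $N\asymp h^{1-d}$. Order them so that consecutive points are at distance $8h$, and put $\xi_i=(\xi'_i,a)$. For $\bt=(t_1,\dots,t_N)\in(0,\frac14)^N$ define
\[
\gamma_\bt(x')=h\sum_{i=1}^N\gamma_{t_i}\Big(\frac{x'-\xi_i'}{h}\Big),\qquad
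\Omega_\bt=B\cap\{-a-\gamma_\bt(-x')<x_d<a+\gamma_\bt(x')\}.
\]
On the two graphs, the outer normal makes an angle of at most $\vartheta$ with the radial direction. Thus $\Omega_\bt=\Omega_b$ for an even $b$ with $a\le b\le1$ and $|\nabla_Sb|\le\tan\vartheta\le L$. So $\Omega_\bt\in U$. Every $\xi_i$ lies on $\partial\Omega_\bt$, whatever $\bt$ is.

Let $u_\bt$ be the solution on $\Omega_\bt$ with $f\equiv1$. The next lemma bounds its slope near $\xi_i$ from both sides in terms of $t_i$ alone.

\begin{lemma}\label{lem:crater}
There are constants $\nu\in(0,1)$ and $c_0,h_0>0$, and for each $t\in(0,\frac14)$ a number $\Lambda(t)$ and an open ball $O_t\subset\{|y|<3t\}$, such that the following hold for all $h\le h_0$, all $\bt$ and all $i$.
\begin{itemize}
\item[(i)] If $x\in\Omega_\bt$ and $|x-\xi_i|\le2h$, then $u_\bt(x)\le\Lambda(t_i)\dist(x,\partial\Omega_\bt)$.
\item[(ii)] The ball $\xi_i+hO_{t_i}$ lies in $\Omega_\bt$, and $u_\bt\ge c_0t_i^\nu h$ on it.
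\end{itemize}
\end{lemma}

\begin{proof}
Put $t=t_i$ and $\tilde u(y)=h^{-1}u_\bt(\xi_i+hy)$. For small $h$, the rescaled region coincides with $\{y_d<\gamma_t(y')\}$ inside $\{|y|<6\}$, and $-\Delta\tilde u=h$ there.

The maximum principle gives $0\le u_\bt\le((a+h)^2-x_d^2)/2$, so $0\le\tilde u\le7$ for $|y|<6$. The graph of $\gamma_t$ is smooth. The local gradient estimate up to the boundary therefore gives $|\nabla\tilde u|\le\Lambda(t)$ for $|y|\le5$. Since $0$ is a boundary point, the segment from a point with $|y|\le2$ to a nearest boundary point stays in $|y|\le4$. This proves (i).

At every point of the upper face near the fixed cube, a ball of a fixed radius $r_0$ is tangent to the face and contained in $\Omega_*\subset\Omega_\bt$. On such a ball, with center $x_0$, we have $u_\bt(x)\ge(r_0^2-|x-x_0|^2)/(2d)$. Evaluating on the vertical axes of these balls gives
\begin{equation}\label{eq:hopf}
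\tilde u(y)\ge c_1(-y_d)_+\qquad\text{for }|y|\le1,
\end{equation}
with $c_1>0$ independent of $h$ and $\bt$.

Consider the truncated cone $\Gamma=\{|y|<\frac14,\ y_d<\ell|y'|\}$. Let $W$ be harmonic in $\Gamma$ with boundary values $(-y_d)_+$. It is positive in $\Gamma$ and vanishes on the lateral boundary. The cross-section $\Sigma\subset S$ of $\Gamma$ is a cap strictly larger than a hemisphere. Its first Dirichlet eigenvalue is therefore $\nu(\nu+d-2)$ with $0<\nu<1$. If $\psi>0$ is the eigenfunction, then $m(r)=\int_\Sigma W(r\theta)\psi(\theta)\,d\theta$ is a bounded positive solution of
\[
r^2m''+(d-1)rm'=\nu(\nu+d-2)m.
\]
So $m$ is a positive multiple of $r^\nu$, and $\max_{|y|=t}W\ge2c_2t^\nu$ for some $c_2>0$ independent of $t$. By continuity, $W\ge c_2t^\nu$ on some ball $O'_t\subset\Gamma\cap\{|y|<2t\}$.

By \eqref{eq:profile}, the translate $\Gamma-te_d$ lies in the rescaled region. The function $\tilde u(\cdot-te_d)$ is superharmonic on $\Gamma$, and by \eqref{eq:hopf} it is at least $c_1W$ on $\partial\Gamma$. Hence it is at least $c_1W$ on $\Gamma$. This proves (ii), with $O_t=O'_t-te_d$ and $c_0=c_1c_2$.
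\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
For every $K\ge1$ there is $c=c(d,L,K)>0$ such that every $K$-deformation $\Phi$ satisfies
\[
E^s_p(\Phi)\ge c\,\rho_s(p)\qquad\text{for all }p\ge2\text{ and }s\in\{0,1\}.
\]
The bound by the second term of $\rho_s(p)$ holds already for a fixed constant source.
\end{theorem}

\begin{proof}
The first term is \eqref{eq:weyl}. For the second we use $f\equiv1$, whose $L^2$ norm is bounded. Write $\Phi_\bt=\Phi_{\Omega_\bt}$ and $v_\bt=u_\bt\circ\Phi_\bt$.

\emph{Step 1: counting the movements.} Partition $\R^d$ into congruent cubes of diameter $h/K$. The \emph{record} of $\bt$ is the list of the cubes that contain $\Phi_\bt^{-1}(\xi_1),\dots,\Phi_\bt^{-1}(\xi_N)$. There are $\lesssim h^{-d}\lesssim N^2$ choices for the first cube. Consecutive points of the list are within $8Kh$ of each other, so each later cube has $\lesssim1$ choices once its predecessor is known. Hence there are at most $M^N$ records, for an integer $M=M(d,L,K)$.

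\emph{Step 2: choosing the alphabet.} Put $Q=16M^2$. Since $\nu<1$, we can choose successively smaller numbers to form a set $T\subset(0,\frac1{5K^2})$ of $Q$ elements with
\begin{equation}\label{eq:alphabet}
c_0(t')^\nu\ge6K^2\Lambda(t)\,t'\qquad\text{whenever }t,t'\in T\text{ and }t'<t.
\end{equation}
The set $T$ does not depend on $h$ or $\Phi$.

Among the $Q^N$ words $\bt\in T^N$, at least $(16M)^N$ share one record. At most $2^NQ^{N/2}=(8M)^N$ words differ from a given word in fewer than $N/2$ positions. A greedy choice therefore gives a set $\mathcal W$ of $2^N$ words with the same record, any two of which differ in at least $N/2$ positions.

\emph{Step 3: separating the words.} Let $\bt,\bt'\in\mathcal W$ be distinct. After exchanging them if necessary, we have $t'_i<t_i$ for at least $N/4$ indices $i$. Fix such an index and a point
\[
x\in X_i:=\Phi_{\bt'}^{-1}(\xi_i+hO_{t_i'}).
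\]
This point is within $3Kt_i'h$ of $\Phi_{\bt'}^{-1}(\xi_i)\in S$. Thus $x\in A_h$ and
\[
\dist(\Phi_\bt(x),\partial\Omega_\bt)\le3K^2t_i'h.
\]
The two words have the same record, so also
\[
|\Phi_\bt(x)-\xi_i|\le K\,(3Kt_i'h+h/K)\le2h.
\]
Lemma \ref{lem:crater} and \eqref{eq:alphabet} now give
\[
v_\bt(x)\le3K^2\Lambda(t_i)\,t_i'h\le\tfrac12c_0(t_i')^\nu h,\qquad v_{\bt'}(x)\ge c_0(t_i')^\nu h.
\]
The sets $X_i$ are disjoint. Since $T$ is a fixed finite set, each has measure $\gtrsim h^d$, and $v_{\bt'}-v_\bt\gtrsim h$ on it. As $Nh^dh^2\asymp h^3$, we obtain the first of the bounds
\[
\norm{v_\bt-v_{\bt'}}_{L^2(A_h)}\ge4c_3h^{3/2},\qquad\norm{v_\bt}_{L^2(A_h)}\le C_3h^{3/2}.
\]
The second is Lemma \ref{lem:layer}. Both constants depend only on $d$, $L$ and $K$.

\emph{Step 4: comparing volumes.} Suppose that a space $V$ of dimension at most $p$ approximates every $v_\bt$, $\bt\in\mathcal W$, within $c_3h^{3/2}$ in $L^2(A_h)$. The $2^N$ approximants are $2c_3h^{3/2}$-separated in this norm, and their norms are at most $(C_3+c_3)h^{3/2}$. Comparing volumes in $V|_{A_h}$ gives $2^N\le(2+C_3/c_3)^p$. This fails for $h=c_4p^{-1/(d-1)}$ with $c_4$ small enough. For this $h$, every $V$ of dimension at most $p$ therefore satisfies
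\begin{equation}\label{eq:localwidth}
\max_{\bt\in\mathcal W}\ \inf_{w\in V}\norm{v_\bt-w}_{L^2(A_h)}\ge c_3h^{3/2}.
\end{equation}
This proves the case $s=0$.

For $s=1$, replace $V$ by its $H^1$-orthogonal projection onto $H^1_0(B)$. This increases neither the dimension nor the error. Then \eqref{eq:poincare} and \eqref{eq:localwidth} show that the $H^1$ error is $\gtrsim h^{1/2}$.
\end{proof}

\noindent The constant is uniform in $\Phi$. The bound therefore also holds when the deformation is chosen anew for each $p$, with knowledge of the trunk and of all the solutions.

\subsection{A deformation that attains the bound}

The radial map carries the roughness of $b$ along each ray into the interior. To avoid this, we average $b$ over an angle proportional to the distance from the boundary.

Fix $\eta\in C_c^\infty(B)$ with $\eta\ge0$ and $\int\eta=1$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\kappa=1/(2+8L)$ and $\tilde b(z)=b(z/|z|)-\frac12\ge0$. For $\Omega=\Omega_b$ define
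\begin{equation}\label{eq:smooth}
\begin{gathered}
\Phi^\sm_\Omega(x)=R(x)\,x,\qquad R(r\theta)=\tfrac12+\chi(r)\,\beta\big(\theta,\kappa(1-r)\big),\\
\beta(z,t)=\int\tilde b(z+ty)\,\eta(y)\,dy.
\end{gathered}
\end{equation}
This map preserves rays, depends affinely on $b$, and agrees with $\Phi^\rad_\Omega$ on $S$.

\begin{lemma}\label{lem:map}
$\Phi^\sm$ is a $K_0$-deformation for some $K_0=K_0(d,L)$. Each $\Phi^\sm_\Omega$ is smooth in $B$, and
\begin{equation}\label{eq:derivatives}
|\nabla^m\Phi^\sm_\Omega(x)|\lesssim\delta(x)^{1-m},\qquad m\ge1.
\end{equation}
\end{lemma}

\begin{proof}
We have $|\nabla\tilde b|\le2L$ on $\{|z|\ge\frac12\}$. For $z\in S$ and $0<t\le\kappa$, this gives $|\nabla_z\beta|\le2L$ and $|\partial_t\beta|\le2L$. Each further derivative can be put on the mollifier, at the cost of a factor $\lesssim t^{-1}$. Since $R=\frac12$ near the origin, smoothness and \eqref{eq:derivatives} follow. Along each ray,
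\[
\partial_r(rR)=R+r\chi'\beta-r\chi\kappa\,\partial_t\beta\ge\tfrac12-2\kappa L\ge\tfrac14.
\]
So $\Phi^\sm_\Omega$ is a Lipschitz bijection from $\overline B$ onto $\overline\Omega$. Its Jacobian determinant is $R^{d-1}\partial_r(rR)\ge2^{-d-1}$, so its inverse has a bounded gradient on $\Omega$. Any two points of $\Omega$ are joined in $\Omega$ by a path of length comparable to their distance, namely the image of a segment under $\Phi^\rad_\Omega$. Hence the inverse is uniformly Lipschitz.
\end{proof}

The trunk will consist of Dirichlet eigenfunctions of balls. Let $D$ be a ball of radius $r\le1$, and let $\Pi^D_n$ be the $L^2$ projection onto its first $n\ge0$ eigenfunctions. Since $\lambda_{n+1}(D)\asymp r^{-2}(n+1)^{2/d}$, the eigenfunction expansion of $\Delta^{m/2}z$ gives
\begin{equation}\label{eq:spectral}
\norm{z-\Pi^D_nz}_{H^s(D)}\lesssim\big(r(n+1)^{-1/d}\big)^{m-s}\norm{\nabla^mz}_{L^2(D)}
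\end{equation}
for every even $m\ge2$ and $z\in H^m_0(D)$.

\begin{theorem}[optimal deformation]\label{thm:upper}
For every $p$ there is a space $V_p\subset H^1_0(B)$ of dimension at most $p$ such that, for all $\Omega\in U$, $f\in L^2(\Omega)$ and $s\in\{0,1\}$,
\[
\inf_{w\in V_p}\norm{u_{\Omega,f}\circ\Phi^\sm_\Omega-w}_{H^s(B)}\lesssim\rho_s(p)\norm{f}_{L^2(\Omega)}.
\]
Consequently, for every fixed $K\ge K_0$,
\[
\inf\{E^s_p(\Phi):\Phi\text{ is a $K$-deformation}\}\asymp E^s_p(\Phi^\sm)\asymp\rho_s(p).
\]
\end{theorem}

\begin{proof}
Let $\norm{f}_{L^2}\le1$, and write $\Phi=\Phi^\sm_\Omega$, $u=u_{\Omega,f}$ and $v=u\circ\Phi$.

\emph{Step 1: a cover independent of $\Omega$.} For $j\ge0$ put $r_j=2^{-j}/(8K_0^2)$. Choose a maximal $r_j/2$-separated set $\{x_i\}_{i\in I_j}$ in $\{2^{-j-1}<\delta\le2^{-j}\}$, so that $\#I_j\lesssim2^{j(d-1)}$. For $i\in I_j$, let $B_i$ and $B_i^*$ be the balls with center $x_i$ and radii $r_j$ and $2^{-j-2}$. We have $\delta\asymp2^{-j}$ on $B_i^*$, so the balls $B_i^*$ of all generations have bounded overlap. The balls $\frac12B_i$ cover $B$. Hence there is a partition of unity $\zeta_i\in C_c^\infty(B_i)$ on $B$ with $|\nabla^m\zeta_i|\lesssim2^{jm}$.

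Let $D_i$ be the ball with center $\Phi(x_i)$ and radius $2K_0r_j$. The bi-Lipschitz bounds give
\[
D_i\subset\Omega,\qquad\Phi(B_i)\subset\tfrac12D_i,\qquad\Phi^{-1}(D_i)\subset B_i^*.
\]

\emph{Step 2: splitting the solution.} On $D_i$ write $u=w_i+\varphi_i$, where $w_i\in H^1_0(D_i)$ solves $-\Delta w_i=f$ and $\varphi_i$ is harmonic. The $H^2$ estimate on a ball and the interior estimates for harmonic functions give
\begin{align*}
\norm{\nabla^mw_i}_{L^2(D_i)}&\lesssim2^{j(m-2)}\norm{f}_{L^2(D_i)},&&m=0,1,2,\\
\norm{\nabla^m\varphi_i}_{L^2(\frac12D_i)}&\lesssim2^{jm}\sigma_i,&&m\ge0,
\end{align*}
where $\sigma_i=\norm{v}_{L^2(B_i^*)}+4^{-j}\norm{f}_{L^2(D_i)}$. We decompose
\[
v=v_0+\sum_iz_i,\qquad v_0=\sum_i\zeta_i\,(w_i\circ\Phi),\qquad z_i=\zeta_i\,(\varphi_i\circ\Phi)\in C_c^\infty(B_i).
\]
By \eqref{eq:derivatives} and the chain rule, the $i$th term of $v_0$ has $H^2$ norm $\lesssim\norm{f}_{L^2(D_i)}$. Bounded overlap gives $v_0\in H^2_0(B)$ and $\norm{v_0}_{H^2}\lesssim1$. The chain rule and Lemma \ref{lem:layer} also give
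\begin{equation}\label{eq:pieces}
\norm{\nabla^mz_i}_{L^2}\lesssim2^{jm}\sigma_i\quad(m\ge0),\qquad\sum_{i\in I_j}\sigma_i^2\lesssim2^{-3j}.
\end{equation}

\emph{Step 3: the trunk.} For an integer $J\ge0$, put $n_j=\lfloor2^{(J-j)/2}\rfloor$, which is zero for $j>J$. Let $V_p$ be spanned by the first $\lfloor p/2\rfloor$ eigenfunctions of $B$ and the first $n_j$ eigenfunctions of each $B_i$, $i\in I_j$, extended by zero. The number of the latter is
\[
\lesssim\sum_{j\le J}2^{j(d-1)}2^{(J-j)/2}\lesssim2^{J(d-1)}.
\]
For large $p$ we can thus choose $J$ with $2^{J(d-1)}\asymp p$ and $\dim V_p\le p$. For bounded $p$, the zero space suffices.

By \eqref{eq:spectral} with $m=2$, the distance from $v_0$ to $V_p$ in $H^s$ is $\lesssim p^{-(2-s)/d}$. For the functions $z_i$, use \eqref{eq:spectral} with $m=4d+2$, so that $(m-s)/d\ge4$. The errors lie in $H^1_0(B_i)$, so \eqref{eq:pieces} and bounded overlap yield
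\[
\Big\|\sum_{i\in I_j}\big(z_i-\Pi^{B_i}_{n_j}z_i\big)\Big\|_{H^s(B)}\lesssim(n_j+1)^{-4}\,2^{-j(3/2-s)}\le\min\{1,4^{j-J}\}\,2^{-j(3/2-s)}.
\]
Since $0<3/2-s<2$, the sum over $j$ is $\lesssim2^{-J(3/2-s)}\asymp p^{-(3/2-s)/(d-1)}$. This proves the first assertion. The second follows from Theorem \ref{thm:lower}.
\end{proof}

\noindent Comparing the two exponents shows that $\rho_s(p)\asymp p^{-(2-s)/d}$ exactly when $d\le4-2s$.

\subsection{Method}

The method of \cite{xjt} needs only one change: the data are pulled back by \eqref{eq:smooth} instead of the radial map. To evaluate a prediction at a point of $\Omega$, one inverts the increasing function $r\mapsto rR(r\theta)$ on a single ray. The mapping to be learned becomes
\[
\hat{\mathcal G}(\Omega,F)=u_{\Omega,f}\circ\Phi^\sm_\Omega,\qquad f=F\circ(\Phi^\sm_\Omega)^{-1},\qquad F\in L^2(B).
\]
The optimal order is compatible with a domain branch that reads finitely many radii and a source branch that is linear.

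\begin{corollary}\label{cor:mionet}
Let $s\in\{0,1\}$ and $q=p^{2-s}$. Let $\psi_1,\dots,\psi_q$ be the first orthonormal Dirichlet eigenfunctions of $B$. There are trunk functions $u_1,\dots,u_p$, an encoder $\phi(\Omega_b)=(b(\theta_1),\dots,b(\theta_n))$ and continuous functions $g_{ij}$ such that, for all $\Omega\in U$ and $F\in L^2(B)$,
\[
\Big\|\hat{\mathcal G}(\Omega,F)-\sum_{i=1}^q\sum_{j=1}^pg_{ij}(\phi(\Omega))\,\langle F,\psi_i\rangle_{L^2}\,u_j\Big\|_{H^s(B)}\lesssim\rho_s(p)\norm{F}_{L^2(B)}.
\]
\end{corollary}

\begin{proof}
Write $\Phi=\Phi^\sm_\Omega$. The function $v=\hat{\mathcal G}(\Omega,F)\in H^1_0(B)$ solves the uniformly elliptic equation
\[
-\nabla\cdot(\mathsf A\nabla v)=\mathsf JF,\qquad\mathsf J=\det\nabla\Phi,\qquad\mathsf A=\mathsf J\,(\nabla\Phi^{\mathsf T}\nabla\Phi)^{-1}.
\]
By \eqref{eq:derivatives}, $|\nabla\mathsf J|\lesssim1/\delta$. Hardy's inequality shows that multiplication by $\mathsf J$ is uniformly bounded on $H^1_0(B)$, and hence on $H^{-1}(B)$. Replacing $F$ by $\Pi^B_qF$ therefore changes $v$ in $H^1$ by $\lesssim q^{-1/d}\norm{F}_{L^2}\le\rho_s(p)\norm{F}_{L^2}$. Let $u_1,\dots,u_p$ be $H^s$-orthonormal with span containing $V_p$. By Theorem \ref{thm:upper}, the claimed bound holds with
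\[
c_{ij}(\Omega)=\langle\hat{\mathcal G}(\Omega,\psi_i),u_j\rangle_{H^s}
\]
in place of $g_{ij}(\phi(\Omega))$.

If a sequence of radial functions converges uniformly, then by \eqref{eq:smooth} the corresponding $\mathsf A$ and $\mathsf J$ converge boundedly and pointwise in $B$. The energy estimate and dominated convergence show that each $c_{ij}$ is continuous on $U$. The evaluations $\Omega_b\mapsto b(\theta)$ separate the points of this compact space. By the Stone--Weierstrass theorem, the $c_{ij}$ can be approximated uniformly, to any accuracy, by polynomials in finitely many radii.
\end{proof}

\noindent The products in this model share $p$ trunk functions. We make no claim that the number of products or of radii is optimal.

\section{The radial deformation}\label{sec:radial}

We now compare the map of \cite{xjt} with the optimum.

\begin{theorem}[radial map]\label{thm:radial}
For every $L>0$,
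\[
E^0_p(\Phi^\rad)\asymp\begin{cases}p^{-1}\log p,&d=2,\\ p^{-1/(d-1)},&d\ge3,\end{cases}
\qquad\qquad E^1_p(\Phi^\rad)\asymp1.
\]
\end{theorem}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bounds]
The bound for $s=1$ is the energy estimate. For $s=0$, let $\norm{f}_{L^2}\le1$, $u=u_{\Omega_b,f}$ and $v(r\theta)=u(rb(\theta)\theta)$. Since $u\in H^2_{\rm loc}$, the derivative $\partial_rv=b\,\theta\cdot\nabla u$ is locally in $H^1$ away from the origin. Almost everywhere,
\begin{equation}\label{eq:chain}
|\partial_rv|+r^{-1}|\nabla_Sv|\lesssim|\nabla u|,\qquad|\partial_r^2v|\lesssim|\nabla^2u|,\qquad|\nabla_S\partial_rv|\lesssim|\nabla u|+r|\nabla^2u|,
\end{equation}
where the derivatives of $u$ are evaluated at $rb(\theta)\theta$.

For $j\in\mathbb Z$, consider the interval $\{r:2^{j-1}<r/(1-r)<2^{j+1}\}$, whose length is $\asymp2^{-|j|}$. Let $\tau\in(0,1)$ be the affine coordinate on it. Choose a partition of unity $\zeta_j(r)$, compactly supported in these intervals, with uniformly bounded derivatives in $\tau$. We claim that $z_j=\zeta_jv$ satisfies
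\begin{equation}\label{eq:mixed}
\norm{\partial_\tau^2z_j}_{L^2(B)}+\norm{\nabla_S\partial_\tau z_j}_{L^2(B)}\lesssim t^{1/2},\qquad t=2^{-|j|}.
\end{equation}
By \eqref{eq:chain}, both derivatives are bounded pointwise by a constant times
\[
|u|+(r+t)|\nabla u|+t(r+t)|\nabla^2u|.
\]

If $j\ge0$, the image of the $j$th shell is at distance $\asymp t$ from $\partial\Omega$. By Lemma \ref{lem:layer}, the $L^2$ norms of $u$ and $\nabla u$ on it are $\lesssim t^{3/2}$ and $\lesssim t^{1/2}$. The interior $H^2$ estimate on balls of radius $\asymp t$ bounds the norm of $\nabla^2u$ by a constant times $1+t^{-2}t^{3/2}\lesssim t^{-1/2}$.

If $j<0$, then $r\asymp t$, and $u$ is bounded in $H^2$ on the image of the shell. This image lies in a slab of width $\lesssim t$, so the trace inequality on hyperplanes bounds the $L^2$ norm of $u$ there by a constant times $t^{1/2}$. In both cases \eqref{eq:mixed} follows.

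On each shell, Lebesgue measure is uniformly comparable to a constant multiple of $d\tau\,d\theta$. Expand $z_j$ in the functions $\sin(n\pi\tau)Y(\theta)$, where $n\ge1$ and $Y$ is a spherical harmonic of degree $k\ge0$. Given $M\ge2$, keep the modes with
\[
n(n+k)\le M_j:=2^{-|j|/4}M.
\]
By \eqref{eq:mixed} and Parseval's identity, the total error is $\lesssim\sum_j2^{-|j|/2}M_j^{-1}\lesssim M^{-1}$. The number of modes kept is
\[
\lesssim\sum_j\ \sum_{1\le n\le\sqrt{M_j}}(M_j/n)^{d-1}\lesssim\begin{cases}M\log M,&d=2,\\ M^{d-1},&d\ge3.\end{cases}
\]
Choosing $M\asymp p/\log p$ or $M\asymp p^{1/(d-1)}$, respectively, gives the result.
\end{proof}

\subsection{Lower bounds from regions with smooth boundary}

\begin{proof}[Proof of the lower bounds]
We use a standard fact. If $N$ orthogonal vectors in a Hilbert space have norms at least $\sigma$, then every subspace of dimension at most $N/2$ is at distance at least $\sigma/\sqrt2$ from one of them. Indeed, the squared norms of the projections of the normalized vectors sum to at most $N/2$.

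Fix $\chi_0\in C_c^\infty((0,\frac12))$ equal to $1$ on $[\frac1{16},\frac38]$. For $n\ge1$ put
\[
w_n(y)=n^{-2}\chi_0(|y|)\sin(n\pi\log_2|y|).
\]
This function solves \eqref{eq:poisson} on every $\Omega\in U$, with a source $-\Delta w_n$ that is bounded uniformly in $n$.

Let $k\ge n$, and let $Y$ be a smooth even function on $S$ with $|Y|\le1$ and $|\nabla_SY|\le k$. Put $\varepsilon=\min\{\frac12,L\}$ and
\[
\omega=\frac1{n\pi}\arcsin\Big(\frac{\varepsilon n}{k}Y\Big),\qquad b_\pm=2^{\pm\omega}.
\]
Then $|\omega|\le\frac16$ and $|\nabla_Sb_\pm|\le\varepsilon$, so $\Omega_{b_\pm}\in U$. Let $v_\pm$ be the radial pullbacks of $w_n$ from these two regions. On the annulus where $\tau=\log_2|x|\in(-3,-2)$, we have exactly
\begin{equation}\label{eq:difference}
v_+-v_-=\frac{\sin(n\pi(\tau+\omega))-\sin(n\pi(\tau-\omega))}{n^2}=\frac{2\varepsilon}{nk}\cos(n\pi\tau)\,Y(\theta).
\end{equation}
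A space that approximates $v_+$ and $v_-$ approximates their difference with at most twice the error. It is therefore enough to apply the standard fact to the functions \eqref{eq:difference}, with the equivalent measure $d\tau\,d\theta$ on the annulus.

For $d=2$, take $Y=\cos k\theta$ with $k$ even and $n\le k\le M/n$. For large $M$ this gives $\asymp M\log M$ orthogonal functions of norm $\gtrsim1/M$. Hence $E^0_p(\Phi^\rad)\gtrsim p^{-1}\log p$.

For any $d\ge2$, take $n=1$ and a power of two $N\in[2p,4p]$. Place $N$ disjoint congruent smooth bumps of height $1$ and radius $\asymp N^{-1/(d-1)}$ in an open hemisphere, and extend them evenly. Sum them with the signs in the rows of a Hadamard matrix. The resulting functions $Y_1,\dots,Y_N$ are admissible for some $k\asymp N^{1/(d-1)}$. They are orthogonal with norms $\asymp1$, and their gradients are orthogonal with norms $\asymp k$. The functions \eqref{eq:difference} now give $E^0_p(\Phi^\rad)\gtrsim1/k\asymp p^{-1/(d-1)}$. Their angular gradients give $E^1_p(\Phi^\rad)\gtrsim1$.
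\end{proof}

\noindent In the last construction the physical solution is the same smooth function $w_1$ on every region. The whole error is created by the deformation.

\section{Conclusions}\label{sec:conclusions}

For the Poisson equation on Lipschitz polar regions, the choice of deformation changes the rate at which a trunk can approximate the solutions. In $L^2$, the radial map loses a logarithm in the plane and a power in higher dimensions. In the energy norm it gives no uniform convergence. Averaging the radial function at a scale proportional to the distance from the boundary removes every avoidable loss. The remaining loss, such as $p^{-1/4}$ instead of $p^{-1/3}$ for the energy norm in three dimensions, is shared by all uniformly bi-Lipschitz deformations.

These are worst-case statements about the trunk dimension. They do not address training, and smaller classes of regions, such as those sampled in the experiments of \cite{xjt}, may have better rates. We leave open the optimal order in the maximum norm, and the gain that is possible when $K$ is allowed to grow with $p$.

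\appendix
\section*{Appendix}

\section{The fully-parameterized equation}\label{app:full}

Consider, for $\Omega=\Omega_b\in U$, the problem
\[
-\nabla\cdot(k\nabla u)=f\quad\text{in }\Omega,\qquad u(b(\theta)\theta)=g(\theta)\quad\text{for }\theta\in S,
\]
where $\frac12\le k\le2$, $|\nabla k|\le L$, $\norm{f}_{L^2(\Omega)}\le1$ and $\norm{g}_{H^1(S)}\le1$. With the smoothed map, the variation of the region now leaves the order unchanged in every dimension.

\begin{theorem}
Let $s\in\{0,1\}$. As $\Omega$, $k$, $f$ and $g$ all vary, the functions $u\circ\Phi^\sm_\Omega$ form a set whose Kolmogorov $p$-width in $H^s(B)$ is $\asymp\rho_s(p)$. The order is the same if $\Omega=B$ and $k=1$ are fixed.
\end{theorem}

\begin{proof}
Let $Hg$ be the harmonic extension of $g$ to $B$. For a spherical harmonic $Y$ of degree $n$, we have $\norm{HY}_{H^s(B)}\asymp(1+n)^{s-3/2}\norm{Y}_{H^1(S)}$, and different degrees are orthogonal. There are $\asymp n^{d-1}$ independent harmonics of degree at most $n$. So the functions $Hg$ form a set of width $\asymp p^{-(3/2-s)/(d-1)}$. Composition with $\Phi^\sm_B$ is an isomorphism of $H^s(B)$. Together with the benchmark in Section \ref{sec:setup}, this proves the lower bound for $\Omega=B$ and $k=1$.

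For the upper bound, put $v=u\circ\Phi^\sm_\Omega$. It remains to approximate $\tilde v=v-Hg\in H^1_0(B)$.

Put $G(y)=\chi(2|y|)\,g(y/|y|)$, so that $u-G\in H^1_0(\Omega)$. The energy estimate gives $\norm{u}_{H^1(\Omega)}\lesssim1$. Hence
\[
\tilde f:=-\Delta u=(f+\nabla k\cdot\nabla u)/k
\]
is bounded in $L^2(\Omega)$. Extend $u$ by $G$ outside $\Omega$, and let $u_\lambda=u(\lambda\,\cdot)$ for $1<\lambda\le2$. The function $G$ is constant along rays for $|y|\ge\frac14$. It follows that $u_\lambda-u\in H^1_0(\Omega)$, that $u_\lambda=G$ on $\Omega\setminus\lambda^{-1}\Omega$, and that
\[
\int_{\lambda\Omega\setminus\lambda^{-1}\Omega}|\nabla G|^2\lesssim\lambda-1.
\]
Identity \eqref{eq:dilation} holds with $\tilde f$ in place of $f$. Since $\int_\Omega|\nabla u_\lambda|^2\le\int_{\lambda\Omega}|\nabla u|^2$, its right side is again $\lesssim\lambda-1$, and \eqref{eq:shell} follows. Thus $\norm{\nabla v}_{L^2(A_t)}\lesssim t^{1/2}$. Estimate \eqref{eq:shell} on the ball gives the same bound for $Hg$. By \eqref{eq:poincare}, $\norm{\tilde v}_{L^2(A_t)}\lesssim t^{3/2}$.

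Now repeat Step 2 of Theorem \ref{thm:upper} with the source $\tilde f$. This gives $\tilde v=v_0+\sum_iz_i$, with $v_0$ bounded in $H^2_0(B)$ and
\[
z_i=\zeta_i\,(\varphi_i\circ\Phi^\sm_\Omega-Hg).
\]
The expression in parentheses equals $\tilde v-w_i\circ\Phi^\sm_\Omega$, which controls its $L^2$ norm. Its derivatives of positive order are controlled by the interior estimates for the harmonic functions $\nabla\varphi_i$ and $\nabla Hg$. Therefore \eqref{eq:pieces} holds with
\[
\sigma_i=\norm{\tilde v}_{L^2(B_i^*)}+2^{-j}\big(\norm{\nabla v}_{L^2(B_i^*)}+\norm{\nabla Hg}_{L^2(B_i^*)}\big)+4^{-j}\|\tilde f\|_{L^2(D_i)}.
\]
Step 3 then shows that $V_p$ approximates $\tilde v$ with error $\lesssim\rho_s(p)$. Adding $p$ harmonic polynomials for $Hg$ completes the proof, since $\rho_s(2p)\asymp\rho_s(p)$.
\end{proof}

\end{document}
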